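\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\eq}[1]{Eq.~\eqref{#1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sH}{\mathscr{H}}

\title{How Long Does 1/2-Tsallis-INF Take to Identify the Best Arm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
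Best-of-both-worlds bandit algorithms are designed for regret, but their loss estimates also single out an arm. For $1/2$-Tsallis-INF with learning rate $\alpha/\sqrt t$, Zhan, Han and Zhang showed that this arm is wrong with polynomially small probability. With $d$ arms and gaps $\Delta=\Delta_2\le\dots\le\Delta_d$, their bound takes effect after about $d^3\log^2 d/\Delta^4$ rounds. How far can this be reduced? We answer the question up to constant factors, as a function of all the gaps. Let $T$ be the last round in which the empirical best arm is wrong, and let $\kappa$ be $\alpha^2/4$ times the second moment of the optimal arm's loss. For every $q\in(0,2-\kappa]$,
\[
\E[T^q]\asymp\sum_{k=2}^d\frac1k\Big(\frac{k}{\Delta_k^2}\Big)^{q}\Big(\frac{\Delta_k}{\Delta}\Big)^{m},
\qquad\text{where $m\in(0,2]$ solves }\ q=m-\frac{\kappa m(m-1)}2 .
\]
The upper bound holds whenever the optimal mean loss is bounded away from zero. The lower bound holds on every Bernoulli instance whose means stay away from $0$ and $1$ and whose gaps are below a constant. In a two-point form it holds for every recommendation rule. It follows that the optimal worst-case scale is $d/\Delta^2$, and that $\E[T]\asymp\Delta^{-1}\sum_k\Delta_k^{-1}$. It also follows that the algorithm can be slower than Successive Rejects by a factor $d^{1/(2+\kappa)-o(1)}$, however its samples are post-processed, and that this exponent is sharp.
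\end{abstract}

\section{Introduction}

A bandit algorithm is usually judged either by the loss it accumulates (regret minimization) or by the arm it finally recommends (best-arm identification, BAI). The benchmark for the second task is well known. With $d$ arms and gaps $\Delta=\Delta_2\le\dots\le\Delta_d$, Successive Rejects finds the best arm in
\[
H:=\sum_{k=2}^d\Delta_k^{-2}
\]
rounds, up to logarithmic factors \citep{ABM10}. For the first task, $1/2$-Tsallis-INF is a standard choice, because its regret has the optimal order in both stochastic and adversarial environments \citep{ZS21}.

\citet{ZHZ26} asked whether this algorithm also solves the second task. They studied the probability $\Err_t$ that the arm with the smallest cumulative importance-weighted loss is suboptimal. For the learning rate $\alpha/\sqrt t$ with $\alpha\in(0,1)$, and optimal mean loss $\mu_1$, they proved
\begin{equation}\label{eq:source}
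\Err_t\le C\Big(\frac{d^3\log^2 d}{\Delta^4\,t}\Big)^q
\qquad\text{for } 0<q<2-\frac{\alpha^2\mu_1}{4}.
\end{equation}
They also showed that the exponent of $t$ cannot exceed $2$ when $\mu_1>0$. That lower bound does not track $d$ or the gaps, and it is these that decide when the recommendation can be trusted. \eq{eq:source} says nothing before round $d^3\log^2d/\Delta^4$, whereas $H\le d/\Delta^2$. Can the scale in \eq{eq:source} be brought down to $d/\Delta^2$, or even to $H$?

We show that $d/\Delta^2$ is possible and $H$ is not, and we find the correct quantity. The reason $H$ fails is a feedback effect. While many arms are still in contention, the estimates of the two best arms pick up a large amount of noise. If the noise goes against the optimal arm, that arm is played less, which keeps its estimate noisy. An error created by the bad arms can therefore outlive them by a polynomial factor.

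\subsection{Contributions}

We determine the moments of the last error time up to constants that depend on neither $d$ nor the gaps, for every order $q$ allowed in \eq{eq:source}. The upper bound (Theorem~\ref{thm:upper}) replaces $d^3\log^2d/\Delta^4$ by an instance-dependent quantity of order at most $d/\Delta^2$.

The main result is the matching lower bound (Theorem~\ref{thm:lower}). It holds for every profile of sufficiently small Bernoulli gaps, and no other recommendation rule can beat it on both of two neighboring instances. The loss is thus caused by the sampling, and recommending by empirical means does not remove it. In the worst case the loss relative to $H$ is a power of $d$, whose exponent depends on the learning rate (Corollary~\ref{cor:slow}).

\subsection{Related Works}

The closest work is \citet{ZHZ26}. Their diffusion toy model produces Lyapunov functions of the form $t^{-\theta}(y+\Delta t)^m$, of which they use the one with $m=2$. That family is our starting point. We show that each $m\in(0,2]$ gives the sharp bound for one moment. \citet{ZHZ25} prove last-iterate rates that are sharp in $t$, with polynomial dependence on $d$ and $1/\Delta$. \citet{RH26} obtain a Markov process limit and the exact asymptotic regret for two arms with a fixed gap. None of these papers gives matching bounds on the identification time as $d$ and the gaps vary.

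General lower bounds for fixed-budget BAI are at the scale $H$, up to logarithms \citep{ABM10,CL16}. Trade-offs between regret and identification \citep{BMS11,ZCT21} limit the rate of decay in $t$. \citet{ABGMV18} show that learners which must also identify the best arm under adversarial rewards face the larger complexity $\Delta^{-1}\max_k k/\Delta_k$. Our formula at $q=1$ agrees with it up to a factor $\log d$, although we impose no such requirement.

We borrow several tools. Bounding moments of passage times through powers of a process is classical \citep{AIM96}. The label-exchange argument in Lemma~\ref{lem:swap} follows \citet{SJR17}. Two distributions related by a $3/2$ power, like $p_t$ and $w_t$ below, appear in \citet{RS20}. The slowly varying majorant $b_t$ is modeled on frequency envelopes \citep{Tao01}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:construct} explains the formula and introduces the main tools. Sections~\ref{sec:skupper} and~\ref{sec:sklower} outline the two proofs, and Section~\ref{sec:cr} concludes. The appendices contain the complete proofs.

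\section{Preliminaries}\label{sec:pre}

\subsection{The Problem Setting and Notation}

There are $d\ge2$ arms, and the loss vectors $\ell_t\in[0,1]^d$ are i.i.d. For the analysis we label the arms so that their means satisfy $\mu_1<\mu_2\le\dots\le\mu_d$, and we put $\Delta_i=\mu_i-\mu_1$ and $\Delta=\Delta_2$. In round $t$ the learner draws $I_t\sim p_t$, sees $\ell_{t,I_t}$, and forms
\[
\hat\ell_{t,i}=\frac{\ell_{t,i}\1\{I_t=i\}}{p_{t,i}},\qquad \hat L_t=\sum_{s<t}\hat\ell_s .
\]
Let $i_t^*$ minimize $\hat L_{t,i}$. Ties are broken uniformly at random, which matters only for the lower bounds. We study
\[
\Err_t=\P(i_t^*\ne1),\qquad T=\sup\{t: i_t^*\neq 1\}\quad(\sup\varnothing=0).
\]

\textbf{Notation}\quad
$\sH_t$ is the $\sigma$-field generated by the actions and observations \emph{before} round $t$, and $\E_t=\E[\,\cdot\mid\sH_t]$. Stopping times refer to $(\sH_t)$. Each $\hat L_t$ is a bounded random vector, so integrability at bounded stopping times is automatic. We fix $\alpha\in(0,1)$, $q>0$ and a margin $\mu_0\in(0,1/2]$. Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$, depend only on $(\alpha,q,\mu_0)$.

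\subsection{FTRL Policy}

The $1/2$-Tsallis-INF algorithm takes $p_t$ to minimize $\frac{\alpha}{\sqrt t}\langle p,\hat L_t\rangle-4\sum_i\sqrt{p_i}$ over the simplex. For $x\in\mathbb R^d$ and $r>0$, let $\nu(x,r)>-\min_ix_i$ be the solution of $\sum_i(x_i+\nu)^{-2}=r^{-2}$. The optimality conditions give
\begin{equation}\label{eq:p}
p_{t,i}=\Big(\frac{r_t}{Y_{t,i}}\Big)^2,\qquad r_t=\frac{2\sqrt t}{\alpha},\qquad Y_{t,i}=\hat L_{t,i}+\nu(\hat L_t,r_t)\ge r_t .
\end{equation}
Put $\kappa_i=\alpha^2\E[\ell_{t,i}^2]/4\le1/4$ and $\kappa=\kappa_1$. Then $\E_t[\hat\ell_{t,i}^2]=\kappa_iY_{t,i}^2/t$.

\section{Main Results}\label{sec:main}

Let $\theta(a)=\kappa a(a-1)/2$. On $[0,2]$ the map $a\mapsto a-\theta(a)$ increases from $0$ to $2-\kappa$. For $q\in(0,2-\kappa]$, define $m\in(0,2]$ and the complexity $\cC_q$ by
\begin{equation}\label{eq:Cq}
q=m-\theta(m),\qquad
\cC_q=\sum_{k=2}^d\frac1k\Big(\frac{k}{\Delta_k^2}\Big)^{q}\Big(\frac{\Delta_k}{\Delta}\Big)^{m}.
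\end{equation}
We abbreviate $\theta=\theta(m)$ and $n=m/2$. Note that $|\theta|/m\le1/8$, so $7/8\le q/m\le 9/8$ and $2q-m\ge 3m/4$.

\subsection{Upper Bound}

\begin{Thm}\label{thm:upper}
If $\mu_1\ge\mu_0$ and $0<q\le2-\kappa$, then $\E[T^q]\le C\,\cC_q$. Consequently, $\Err_t\le C\,\cC_q\,t^{-q}$ for all $t\ge1$, and $\sum_{t\ge1}t^{q-1}\Err_t\le C\,\cC_q$.
\end{Thm}

The worst-case form of this bound needs no margin.

\begin{Cor}\label{cor:worst}
For every instance and every $0<q\le 2-\kappa$, we have $\E[T^q]\le C(d/\Delta^2)^q$, and hence $\Err_t\le C\big(d/(\Delta^2t)\big)^q$. Here $C$ depends only on $\alpha$ and $q$.
\end{Cor}

Since $\kappa\le\alpha^2\mu_1/4$, this improves \eq{eq:source} throughout its range.

\subsection{Lower Bound}

A \emph{recommendation rule} is a sequence of arms $\hat\imath_t$, where $\hat\imath_t$ is any, possibly randomized, function of the history of $1/2$-Tsallis-INF before round $t$.

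\begin{Thm}\label{thm:lower}
There is a constant $\varepsilon_0>0$ with the following property. Let the losses be Bernoulli with mean vector $\mu$, where $\mu_1\in[\mu_0,1-\mu_0]$ and $\Delta_d\le\varepsilon_0$, and let $0<q\le2-\kappa$.
\begin{enumerate}[(1)]
\item We have $\sum_{t\ge1}t^{q-1}\Err_t\ge c\,\cC_q$. Also, $\Err_t\ge0.49$ for all $t\le c\max_{k\ge2}k/\Delta_k^2$.
\item Let $\mu^-$ be obtained from $\mu$ by lowering the mean of arm $2$ to $\mu_1-\Delta$. Then $\cC_q(\mu^-)\asymp\cC_q(\mu)$, and every recommendation rule satisfies
\[
\sum_{t\ge1}t^{q-1}\big[\P_\mu(\hat\imath_t\ne1)+\P_{\mu^-}(\hat\imath_t\ne2)\big]\ge c\,\cC_q(\mu).
\]
\end{enumerate}
\end{Thm}

On these instances the two theorems give $\E[T^q]\asymp\sum_tt^{q-1}\Err_t\asymp\cC_q$. At $q=1$ we have $m=1$ for every $\kappa$, so
\[
\E[T]\asymp\sum_{t\ge1}\Err_t\asymp\frac1\Delta\sum_{k=2}^d\frac1{\Delta_k}.
\]
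With equal gaps, part (1) shows that Corollary~\ref{cor:worst} is optimal up to a constant. For general gaps we can locate the best prefactor in \eq{eq:source}.

\begin{Cor}\label{cor:prefactor}
Under the conditions of Theorem~\ref{thm:lower}, if $q<2-\kappa$, then
\[
\frac{c\,\cC_q}{\log d}\le\sup_{t\ge1}t^q\Err_t\le C\,\cC_q ,
\]
where $c$ may also depend on $2-\kappa-q$.
\end{Cor}

Small values of $q$ give the comparison with $H$.

\begin{Cor}\label{cor:slow}
Let $\beta=1/(2+\kappa)$ and $\varepsilon>0$.
\begin{enumerate}[(1)]
\item If $\mu_1\ge\mu_0$, then $\P(T\ge Hd^{\beta+\varepsilon})\le Cd^{-c}$, where $c,C$ depend only on $(\alpha,\mu_0,\varepsilon)$.
\item Consider the Bernoulli instance with $\mu_1=\frac12$, $\mu_2=\frac12+\frac1d$ and $\mu_k=\frac12+\frac1{\sqrt d}$ for $k\ge3$. Here $H\asymp d^2$ and $\beta=8/(16+\alpha^2)$. For all large $d$, there is $t\ge Hd^\beta$ with $\Err_t\ge d^{-\varepsilon}$. Moreover, at each time $t\le Hd^\beta$, every recommendation rule errs with probability at least $d^{-\varepsilon}/2$ on this instance or on the one with $\mu_1$ replaced by $\frac12+\frac2d$.
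\end{enumerate}
\end{Cor}

By contrast, Successive Rejects with budget $Hd^\beta$ errs with probability at most $\exp(-d^{\beta-o(1)})$ on both instances in part (2) \citep{ABM10}.

\section{Construction of the Lyapunov Functions}\label{sec:construct}

\subsection{A Toy Model}

This subsection is heuristic and is not used in the proofs. Suppose that $k$ arms have gap about $\delta$, while $\Delta\ll\delta$. Until time $t_*=k/\delta^2$, each of them is played with probability about $1/k$. So $X_t=\hat L_{t,1}-\hat L_{t,2}$ picks up noise of size $\sqrt{kt_*}=\delta t_*$. If this noise is positive, then later $Y_{t,1}\approx X_t$. As in the toy model of \citet{ZHZ26},
\[
\mathrm dX_t\approx-\Delta\,\mathrm dt+\sqrt{\kappa/t}\;X_t\,\mathrm dB_t
\]
for a Brownian motion $B$. The drift is negligible while $X_t\gg\Delta t$, and then $t^{-\theta}X_t^m$ is a martingale. The errors end soon after $X_t$ falls to $\Delta t$. Optional stopping suggests $\Delta^m\E[T^q]\approx\delta^mt_*^q$, and adding these terms over dyadic values of $\delta$ gives \eq{eq:Cq}.

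A proof has to keep the exponent $\theta$ exact, since any slack would cost a power of $\delta/\Delta$. It also has to show that the contributions of different scales add up.

\subsection{The Drift of $Y_{t,i}$}

We work with $Y_{t,i}$, which is a smooth function of $\hat L_t$, and so avoid taking a minimum over the competing arms. Define
\[
S_t=\sum_ip_{t,i}^{3/2}\in[d^{-1/2},1],\qquad w_{t,i}=\frac{p_{t,i}^{3/2}}{S_t},\qquad \bar\Delta_t=\sum_iw_{t,i}\Delta_i,\qquad \rho_t=\frac{C_0}{S_t\sqrt t}-\bar\Delta_t,
\]
where $C_0\ge 2/\alpha+3$ is a large constant depending only on $\alpha$. Let $N_0=\lceil100d/\alpha^2\rceil$ and $N_1=\lceil C_1H\rceil$. The constant $C_1\ge2$ depends only on $\alpha$ and $q$. It is fixed in the proof of Lemma~\ref{lem:late}, and is large enough that $N_1\ge N_0$. The lemmas of this section are proved in Appendix~\ref{app:facts}.

\begin{Lem}\label{lem:power}
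Let $t\ge N_0$ and $a\in(0,2]$, and let $b,b'\ge0$ be numbers with $|b'-b|\le b/t$. For any arm $i$, the variables $R=Y_{t,i}+b$ and $R'=Y_{t+1,i}+b'$ satisfy
\[
\E_t[(R')^a]\le\Big(1+\frac{\kappa_ia(a-1)}{2t}\Big)R^a+aR^{a-1}\Big(\Delta_i+\rho_t+\frac{C_0b}t\Big)+\1\{a<1\}\frac{Y_{t,i}^{a+1}}{t^2}.
\]
\end{Lem}

The other arms enter only through $\rho_t$. The last term is controlled by the following crude bound, a variant of a second-moment estimate in \citet{ZHZ25}.

\begin{Lem}\label{lem:crude}
For all $t$ and $i$, $\E[Y_{t,i}^2]\le Ct(d+\Delta_i^2t)$, where $C$ depends only on $\alpha$.
\end{Lem}

\subsection{Scales and Their Envelope}

For $0\le j\le J=\lfloor\log_2(1/\Delta)\rfloor$, put
\[
\delta_j=2^{-j},\qquad k_j=\#\{i\ge1:\Delta_i\le\delta_j\}\ge2,\qquad t_j=\frac{k_j}{\delta_j^2}\le 2H,\qquad A_j=\delta_j^mt_j^q,\qquad \cA=\sum_jA_j .
\]
In the toy model, scale $j$ creates noise $\delta_jt_j$ at time $t_j$. We majorize all these values by
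\begin{equation}\label{eq:b}
b_t=\max_j\ \delta_jt_j\Big(\frac t{t_j}\Big)^{\theta/m}\min\Big\{\frac t{t_j},\frac{t_j}t\Big\}^{\gamma},\qquad\gamma=\frac{\kappa m}8 .
\end{equation}

\begin{Lem}\label{lem:env}
Let $\mu_1\ge\mu_0$.
\begin{enumerate}[(1)]
\item $\cA\asymp\Delta^m\cC_q$, $d^q\le\cA$ and $H^q\le C\cA/\Delta^m$.
\item $b_d\ge d$. For $s\le t$ we have $(t/s)^{\theta/m-\gamma}\le b_t/b_s\le(t/s)^{\theta/m+\gamma}$, and both exponents lie in $[-\frac14,\frac14]$.
\item $\sum_{t\ge1}t^{-\theta-1}b_t^m\asymp\sum_{l\ge0}2^{-l\theta}b_{2^l}^m\le C\cA$.
\item For every history, $\rho_t\le C(b_t/t+\Delta)$ when $t\ge N_0$. Also $\Delta\le Cb_t/t$ when $t\le N_1$.
\end{enumerate}
\end{Lem}

The next lemma says that $Y_{t,1}$ is typically $O(b_t)$.

\begin{Lem}\label{lem:tight}
Let $\mu_1\ge\mu_0$ and $N_0\le t\le N_1$. Then $\E[(1+Y_{t,1}/b_t)^n]\le C$. The same holds for $Y_{t,2}$ if $\kappa_2\ge\kappa$.
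\end{Lem}

\section{Proof Sketch of the Upper Bound}\label{sec:skupper}

We cut time at $N_1$. Before $N_1$, Lemmas~\ref{lem:power} and~\ref{lem:tight} show that $t^{-\theta}\E[(Y_{t,1}+b_t)^m]$ gains at most about $t^{-\theta-1}b_t^m$ per round. Summing gives the first estimate.

\begin{Lem}\label{lem:early}
If $\mu_1\ge\mu_0$, then $N_1^{-\theta}\E[Y_{N_1,1}^m]\le C\cA$.
\end{Lem}

After $N_1$, the drift bound $\rho_t$ is negative unless $p_{t,1}$ is close to $1$. Optional stopping, as in the toy model, bounds the $q$-th moment of the time needed to bring $p_{t,1}$ close to $1$. Later departures contribute a geometric series.

\begin{Lem}\label{lem:late}
For every instance, with $C$ depending only on $\alpha$ and $q$,
\[
\E[T^q]\le C\Big(H^q+\frac{d^q+N_1^{-\theta}\E[Y_{N_1,1}^m]}{\Delta^m}\Big).
\]
\end{Lem}

Appendix~\ref{app:upper} proves both lemmas and deduces Theorem~\ref{thm:upper}.

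\section{Proof Sketch of the Lower Bound}\label{sec:sklower}

Assume the conditions of Theorem~\ref{thm:lower}, so that $\kappa_2\ge\kappa$. Let $\P'$ be the law when $\mu_1$ is raised by $2\Delta$, which makes arm $1$ suboptimal. Let $\Lambda_t$ be the density of $\P'$ with respect to $\P$ on $\sH_t$, and put
\[
\cE_t=\min\big\{\Err_t,\ \E[\min(1,\Lambda_t)]\big\}.
\]
Both parts of the theorem come from one statement.

\begin{Prop}\label{prop:core}
We have $\cE_t\ge0.49$ for $t\le c\max_{k\ge2}k/\Delta_k^2$, and $\sum_tt^{q-1}\cE_t\ge c\,\cC_q$.
\end{Prop}

Let $X_t=\hat L_{t,1}-\hat L_{t,2}=Y_{t,1}-Y_{t,2}$ and $R_t=Y_{t,2}+b_t+\Delta t$. The toy model is accurate when $R_t\ll X_t\ll t$. We modify its martingale so that it can be positive only in this region. For constants $B,L\ge1$ and $X_t>0$, put
\begin{gather}
z_1=\frac{L\Delta t}{X_t},\qquad z_2=\frac{LX_t}t,\qquad z_3=\frac{LR_t}{X_t},\qquad z_4=\frac{Lb_t}{X_t},\notag\\
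V_t=t^{-\theta}X_t^m\Big(1+Bz_1^n-(1+B)z_1^m-z_2^n-z_3^n-Bz_4^n-\frac1{8\Lambda_t}\Big).\label{eq:V}
\end{gather}
Set $V_t=0$ when $X_t\le0$. The terms with exponent $n$ have drifts of a favorable sign, which absorb the errors of the toy model.

\begin{Lem}\label{lem:sub}
There is a constant $B$ such that the following holds for every sufficiently large constant $L$. If $t\ge N_0$ and $V_t>0$, then $V_t\le(1+B)t^q$, $\Lambda_t\ge1/(8+8B)$, $Y_{t,1}\ge(1+B)^{-1/n}Lb_t$, and
\[
\E_t[V_{t+1}]\ge V_t-CL^m\Delta^mt^{q-1}.
\]
\end{Lem}

Every round with $V_t>0$ is an error. So once $V$ has reached height $A_j$, returning to zero costs errors of expected total weight $\sum t^{q-1}\gtrsim A_j/\Delta^m$. It remains to show that $V$ climbs to that height afresh at each relevant scale. Below, $\lambda$ is the small constant of Lemma~\ref{lem:swap}.

\begin{Lem}\label{lem:entrance}
Let $L$ be a sufficiently large constant. For every $\Gamma\ge1$ there are positive constants $c_\Gamma,C_\Gamma,\varepsilon_\Gamma$ with the following property. Suppose that $b_{t_j}\le\Gamma\delta_jt_j$ and $C_\Gamma\Delta\le\delta_j\le\varepsilon_\Gamma$. Then $s_j:=\lfloor\lambda^3t_j/3\rfloor\ge N_0$, and there is a stopping time $\sigma_j\in[s_j,3s_j]$ such that
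\[
\P\big(V_{s_j}\le0,\ V_{\sigma_j}\ge c_\Gamma A_j\big)\ge c_\Gamma .
\]
\end{Lem}

The condition $V_{s_j}\le0$ makes the excursions from different scales disjoint, so their contributions add. Appendices~\ref{app:lower} and~\ref{app:entrance} give the details.

\section{Concluding Remarks}\label{sec:cr}

The scale $d^3\log^2d/\Delta^4$ in the guarantee of \citet{ZHZ26} can be replaced by $\cC_q^{1/q}$, and this is the correct scale for the $q$-th moment of the last error time. The algorithm can be polynomially slower than a dedicated BAI method, and removing this loss requires changing how it samples.

Some cases are not covered. We treat $\alpha<1$ and $q\le2-\kappa$. The lower bound is proved for Bernoulli losses with largest gap at most $\varepsilon_0$. The pointwise statement in Corollary~\ref{cor:prefactor} leaves a factor $\log d$, and Corollary~\ref{cor:slow}(2) gives error probability $d^{-o(1)}$ rather than a constant.

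\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $Y_t=Y_{t,1}$, and define
\[
\pi_t=\prod_{s=1}^{t-1}(1+\theta/s)^{-1}\asymp t^{-\theta},\qquad \Rem_t=\1\{m<1\}\,t^{-\theta-2}Y_t^{m+1}.
\]
If $m<1$, Lemma~\ref{lem:crude} gives $\E[\Rem_t]\le Cd^{(m+1)/2}t^{-1-(1-m)(1-\kappa m)/2}$, and $1-m\ge1-q>0$. So in all cases, with $C$ depending only on $\alpha$ and $q$,
\begin{equation}\label{eq:rem}
\sum_{t\ge N_0}\E[\Rem_t]\le Cd^q .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
Let $Z_t=Y_t+b_t$. For $N_0\le t<N_1$, Lemmas~\ref{lem:power} and~\ref{lem:env}(4) give
\[
\pi_{t+1}\E[Z_{t+1}^m]\le\pi_t\E[Z_t^m]+Ct^{-\theta-1}b_t\E[Z_t^{m-1}]+C\E[\Rem_t].
\]
Since $Z_t\ge b_t$ and $m-1\le n$, Lemma~\ref{lem:tight} gives $\E[Z_t^{m-1}]\le Cb_t^{m-1}$. By Lemmas~\ref{lem:crude} and~\ref{lem:env}, the initial value satisfies $\pi_{N_0}\E[Z_{N_0}^m]\le C(d^q+\cA)$. Now sum over $t$, using \eq{eq:rem} and Lemma~\ref{lem:env}(1),(3).
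\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
Let $y_t=1-\sqrt{p_{t,1}}=1-r_t/Y_t$. We use a threshold $y_*\in(0,1/4)$, chosen in Step~4, and take $C_1$ large in terms of $y_*$. Until the end of Step~4, all other constants depend only on $\alpha$ and $q$, and not on $y_*$ or $C_1$. Throughout, $t\ge N_1$.

By \eq{eq:holder} and $1-p_{t,1}\ge y_t$, for large $C_1$ we have
\begin{equation}\label{eq:neg}
S_t\bar\Delta_t\ge\frac{y_t^{3/2}}{\sqrt H},\qquad\text{and therefore}\qquad \rho_t\le-\frac{\bar\Delta_t}2\quad\text{if }y_t>y_* .
\end{equation}

\paragraph{Step 1: the drift of $y_t$.}
Since $r_t$ increases and $x\mapsto1-r_t/x$ is concave,
\[
0\le y_{t+1}\le y_t+\chi,\qquad \chi:=p_{t,1}(Y_{t+1}-Y_t)/r_t .
\]
Lemma~\ref{lem:step} and $p_{t,1}\sqrt{p_{t,i}}\le S_t$ give $|\chi|\le3/r_t$. By \eq{eq:lin} and \eq{eq:neg},
\[
\E_t[\chi]\le\frac{p_{t,1}}{S_tr_t}\Big(\frac{C_0}{\sqrt t}-\frac{y_t^{3/2}}{\sqrt H}\Big).
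\]
If $y_t\ge1/4$, the bracket is at most $-y_t^{3/2}/(2\sqrt H)$. If $y_t<1/4$, then $p_{t,1}/S_t\le p_{t,1}^{-1/2}\le4/3$. Also $p_{t,1}/S_t\ge w_{t,1}$ always. Hence
\[
t\,\E_t[\chi]\le C-c\,\1\{w_{t,1}\ge\tfrac12\}\sqrt{t/H}\,y_t^{3/2}.
\]
Let $G_t=t^qy_t^{17}$. Since $(y+\chi)^{17}\le y^{17}+17y^{16}\chi+C(y^{15}\chi^2+|\chi|^{17})$ for $y\ge0$, we get
\begin{equation}\label{eq:G}
\E_t[G_{t+1}]-G_t\le t^{q-1}\Big(Cy_t^{15}+Ct^{-7}-c\,\1\{w_{t,1}\ge\tfrac12\}\sqrt{t/H}\,y_t^{35/2}\Big).
\end{equation}

\paragraph{Step 2: departures.}
Suppose that $s\ge N_1$ and $y_s\le y_*$, and let $\tau=\inf\{t>s:y_t\ge1/4\}$. For $s\le t<\tau$ we have $p_{t,1}>1/2$. This implies $w_{t,1}\ge1/2$, because $\sum_{i\ge2}p_{t,i}^{3/2}\le(1-p_{t,1})^{3/2}$. Maximizing over $y_t$ then bounds the right side of \eq{eq:G} by $Ct^{q-1}(H/t)^3$. Optional stopping and Fatou's lemma give
\begin{equation}\label{eq:depart}
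\E_s[\tau^q\1\{\tau<\infty\}]\le4^{17}\big(y_*^{17}+CC_1^{-3}\big)s^q .
\end{equation}

\paragraph{Step 3: returns.}
Let $s\ge N_1$ and $\tau'=\inf\{t\ge s:y_t\le y_*\}$. Put
\[
F_t=\pi_t\Big(\frac{Y_t}\Delta+\frac t{4C_0}\Big)^m\ge c_1t^q .
\]
For $s\le t<\tau'$, apply Lemma~\ref{lem:power} with $a=m$ and $b=\Delta t/(4C_0)$. By \eq{eq:neg}, the bracket in the second term of that lemma is at most $\Delta/4-\bar\Delta_t/2$.

If $w_{t,1}<1/2$, then $\bar\Delta_t\ge\Delta/2$, so the bracket is nonpositive. If $w_{t,1}\ge1/2$, then $S_t\le2p_{t,1}^{3/2}\le2r_t/Y_t$, and \eq{eq:neg} gives $\bar\Delta_t\ge2Y_t/t$ for large $C_1$. In this case the bracket is positive only if $Y_t\le\Delta t$, and then $Y_t+b\asymp\Delta t$. Therefore
\[
\E_t[F_{t+1}]-F_t\le C\,\1\{w_{t,1}\ge\tfrac12\}\,t^{q-1}+C\Delta^{-m}\Rem_t .
\]
Choose $c_2>0$ so small that $c_2$ times the positive terms of \eq{eq:G} is at most $\frac{c_1}2((t+1)^q-t^q)$. Since $y_t>y_*$, for large $C_1$ the negative term of \eq{eq:G}, multiplied by $c_2$, cancels the indicator term above. So before $\tau'$ the drift of $F_t+c_2G_t$ is at most
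\[
\tfrac{c_1}2\big((t+1)^q-t^q\big)+C\Delta^{-m}\Rem_t .
\]
Stop at $\min(\tau',N)$, use $F_t\ge c_1t^q$, and let $N\to\infty$. This yields
\begin{equation}\label{eq:return}
\E_s[(\tau')^q]\le C_2\Big(s^q+s^{-\theta}(Y_s/\Delta)^m+\Delta^{-m}\E_s\sum_{s\le t<\tau'}\Rem_t\Big).
\end{equation}

\paragraph{Step 4: summing the excursions.}
Set $\tau_0=N_1$, and recursively
\[
\tau_l'=\inf\{t\ge\tau_l:y_t\le y_*\},\qquad \tau_{l+1}=\inf\{t>\tau_l':y_t\ge1/4\}.
\]
If $i_t^*\neq1$, then $p_{t,1}\le1/2$, so $y_t>1/4$. Hence $\E[T^q]\le\sum_la_l$, where $a_l=\E[(\tau_l')^q\1\{\tau_l<\infty\}]$.

At a finite time $\tau_l$ with $l\ge1$, the bound on $|\chi|$ gives $y_{\tau_l}\le1/2$. Thus $Y_{\tau_l}\le2r_{\tau_l}\le\Delta\tau_l$, since $\tau_l\ge C_1/\Delta^2$. Choose $y_*$ and then $C_1$ so that $2C_24^{17}(y_*^{17}+CC_1^{-3})\le1/2$. By \eq{eq:depart} and \eq{eq:return},
\[
a_{l}\le\frac{a_{l-1}}2+C_2\Delta^{-m}\,\E\sum_{\tau_{l}\le t<\tau_{l}'}\Rem_t\qquad(l\ge1).
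\]
The intervals $[\tau_l,\tau_l')$ are disjoint. Sum over $l$, bound $a_0$ by \eq{eq:return}, and apply \eq{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:early}, \ref{lem:late} and~\ref{lem:env}(1) give $\E[T^q]\le C\cA/\Delta^m\le C\cC_q$. The other two claims follow from $\Err_t\le\P(T\ge t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For small $\varepsilon_0$, all Bernoulli means used below lie in $[\mu_0/2,1-\mu_0/2]$. We use the standard chain rule for relative entropy; see, e.g., \citet{KCG16}. Suppose that two laws $\P_1,\P_2$ use the same policy, and that the conditional means of arm $i$ in round $s$ differ by $h_{s,i}$. Then for a bounded stopping time $\sigma$,
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\P_1|_{\sH_\sigma}\,\|\,\P_2|_{\sH_\sigma}\big)\le C\,\E_{\P_1}\sum_{s<\sigma}\sum_ip_{s,i}h_{s,i}^2 .
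\end{equation}
If the left side is at most $K$, the total variation distance is at most $\sqrt{K/2}$. Moreover, by data processing, $\P_1(E)\ge1/2$ implies $\P_2(E)\ge e^{-2K}/4$ for $E\in\sH_\sigma$.

\begin{Lem}\label{lem:swap}
There is a constant $0<\lambda\le0.01\sqrt{\mu_0/12}$ such that the following holds whenever $\delta_j\le\lambda$. Let $n_0=\lceil\lambda^2/\delta_j^2\rceil$ and $h=\lfloor\lambda^3t_j\rfloor$. Let $\varsigma$ be the first time $s$ such that the rounds before $s$ contain $n_0$ pulls of arm $1$ or $n_0$ pulls of arm $2$.
\begin{enumerate}[(1)]
\item $\P(\varsigma\le h)\le0.01$.
\item Exchanging the labels $1$ and $2$, or replacing $\P$ by $\P'$, changes the law of the history before $\min(\varsigma,h)$ by at most $0.01$ in total variation.
\end{enumerate}
\end{Lem}

\begin{proof}
Take two arms $a,a'\le k_j$. Stop when one of them has been pulled $n_0$ times, or at time $h$. The policy treats labels symmetrically. So exchanging $a$ and $a'$ in the stopped history has the same effect on its law as exchanging their means. These means differ by at most $\delta_j$, and $n_0\delta_j^2\le2\lambda^2$. By \eq{eq:KL}, the law changes by at most $C\lambda$ in total variation. The same bound applies to $\P'$, since $\Delta\le\delta_j$. This proves (2) for small $\lambda$.

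Some arm $a'\le k_j$ has at most $h/k_j\le\lambda n_0$ expected pulls before time $h$. It therefore reaches $n_0$ pulls by then with probability at most $\lambda$. If another arm $a\le k_j$ reaches $n_0$ pulls before time $h$, then either $a'$ got there first or $a$ did. The first event has probability at most $\lambda$. The second is its mirror image, so it has probability at most $\lambda+C\lambda$. A union bound over $a\in\{1,2\}$ proves (1) for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Suppose that $V_t>0$. Since
\[
1+Bz_1^n-(1+B)z_1^{2n}=(1-z_1^n)\big(1+(1+B)z_1^n\big),
\]
we have $z_1<1$. Hence each of $z_2^n$, $z_3^n$ and $1/(8\Lambda_t)$ is at most $1+B$. Together with $z_4\le z_3$ and $Y_{t,1}\ge X_t$, this gives the bounds on $\Lambda_t$ and $Y_{t,1}$. Put
\[
\omega=\frac{X_t}t+\frac{R_t}{X_t}=\frac{z_2+z_3}L\le\frac{C_B}L\,(z_2^n+z_3^n),
\]
where $C_B$ may depend on $B$ but not on $L$. For large $L$ we have $\omega\le1/2$. Then $2R_t\le X_t\le t$, which gives $V_t\le(1+B)t^q$ and $1/t\le\omega$. In the estimates of the rates below, $C$ and the constants in $O(\cdot)$ depend on neither $B$ nor $L$.

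Write $X_{t+1}=X_t(1+\xi)$, where $\xi=(\hat\ell_{t,1}-\hat\ell_{t,2})/X_t$. We have $Y_{t,1}=X_t+Y_{t,2}$ and $Y_{t,2}+\Delta t\le\omega X_t$. So \eq{eq:p} gives
\[
|\xi|\le\omega,\qquad \E_t|\xi|\le\frac2{X_t},\qquad \E_t[\xi]=-\frac\Delta{X_t}=O\Big(\frac\omega t\Big),\qquad \E_t[\xi^2]=\frac{\kappa Y_{t,1}^2+\kappa_2Y_{t,2}^2}{tX_t^2}=\frac{\kappa+O(\omega)}t .
\]
In particular $X_{t+1}>0$, and Taylor's formula gives
\begin{equation}\label{eq:xi}
\E_t[(1+\xi)^a]=1+\frac{\theta(a)+O(\omega)}t,\qquad0<a\le3 .
\end{equation}
Say that a process $Z$ has \emph{rate} $v$ if $\E_t[Z_{t+1}]=(1+(v+O(\omega))/t)Z_t$, and rate at most $v$ if this holds with ``$\le$''. Let $W_t=t^{-\theta}X_t^m$. By \eq{eq:xi}, Lemma~\ref{lem:env}(2), $\kappa\le1/4$ and $n\le1$,
\[
\begin{array}{ll}
W & \text{has rate } 0,\\[2pt]
Wz_1^n & \text{has rate } n+\theta(n)-\theta(2n)=n-\kappa n(3n-1)/2\ge n/2,\\[2pt]
Wz_2^n & \text{has rate } \theta(3n)-\theta(2n)-n=\kappa n(5n-1)/2-n\le-n/2,\\[2pt]
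Wz_4^n & \text{has rate at most } \theta(n)-\theta(2n)+n(\theta/m+\gamma)=-\kappa n^2/4 .
\end{array}
\]
The term $Wz_1^m=(L\Delta)^mt^q$ is deterministic. Two terms remain.

\emph{The term $W/\Lambda$.} Write $\Lambda_t/\Lambda_{t+1}=1+\chi$. Then $|\chi|\le C\Delta$, and with $\mu_1'=\mu_1+2\Delta$,
\[
0\le\E_t[\chi]=\frac{4\Delta^2p_{t,1}}{\mu_1'(1-\mu_1')}\le\frac{C\Delta^2t}{X_t^2}=O\Big(\frac\omega t\Big).
\]
Also $\E_t|\chi\xi|\le C\Delta/X_t=O(\omega/t)$. So $W/\Lambda$ has rate $0$.

\emph{The term $Wz_3^n=L^nt^{-\theta}X_t^nR_t^n$.} Write $(R_{t+1}/R_t)^n=1+\psi$. Apply Lemma~\ref{lem:power} to arm $2$, with $a=n$ and $b=b_t+\Delta t$. Using $\kappa_2\ge\kappa$, $n\le1$ and Lemma~\ref{lem:env}(4), we get
\[
t\,\E_t[\psi]\le\theta(n)+C\,\frac{z_1+z_4}{z_3}+\omega .
\]
For the cross term we use Lemma~\ref{lem:step}. If $\xi>0$, arm $1$ was pulled, so $Y_{t+1,2}\le Y_{t,2}+1$ and $\psi\le1/R_t+1/t$. If $\xi<0$, arm $2$ was pulled, so $Y_{t+1,2}\ge Y_{t,2}$ and $\psi\ge-1/t$. Since $|(1+\xi)^n-1|\le|\xi|$ and $R_t^2\ge t$,
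\[
\E_t\big[((1+\xi)^n-1)\psi\big]\le\frac2{X_t}\Big(\frac1{R_t}+\frac1t\Big)\le\frac{4\omega}t .
\]
As $2\theta(n)-\theta(2n)=-\kappa n^2$, the rate of $Wz_3^n$ is at most $-\kappa n^2+C(z_1+z_4)/z_3$.

Finally, $z_3^{n-1}(z_1+z_4)\le z_1^n+z_4^n$, because $z_1,z_4\le z_3$. Adding all the terms gives
\begin{align*}
\E_t[V_{t+1}]-V_t\ge{}&\frac{W_t}t\Big[\Big(\frac{Bn}2-C\Big)z_1^n+\frac n2z_2^n+\kappa n^2z_3^n+\Big(\frac{B\kappa n^2}4-C\Big)z_4^n-C_B\,\omega\Big]\\
&-(1+B)(L\Delta)^m\big((t+1)^q-t^q\big).
\end{align*}
Choose $B$ so that the coefficients of $z_1^n$ and $z_4^n$ are nonnegative. For large $L$, the terms in $z_2^n$ and $z_3^n$ dominate $C_B\omega$, so the square bracket is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix $B$ and $L$ as in Lemmas~\ref{lem:sub} and~\ref{lem:entrance}, and put $\Sigma=\sum_tt^{q-1}\cE_t$. Let $\cJ=\{j:\delta_j<2\Delta_d\}$. While $\delta_j\ge\Delta_d$, the value $A_j=d^q\delta_j^{m-2q}$ grows geometrically in $j$, and the last such $j$ belongs to $\cJ$. Hence $\sum_{j\in\cJ}A_j\ge c\cA$. Every $j\in\cJ$ has $\delta_j\le2\varepsilon_0$.

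\paragraph{Step 1: early times.}
Let $j\in\cJ$ and $t\le\lambda^3t_j$. By Lemma~\ref{lem:swap},
\[
\P(i_t^*=1)\le\P(i_t^*=1,\ \varsigma>t)+0.01\le\P(i_t^*=2)+0.02 ,
\]
so $\Err_t\ge0.49$. In the same way, $\P(E)\le\P'(E)+0.02$ for all $E\in\sH_t$, so $\E[\min(1,\Lambda_t)]\ge0.98$. This proves the first claim, because $\max_{j\in\cJ}t_j\ge\frac14\max_kk/\Delta_k^2$. For small $\varepsilon_0$ we have $\lambda^3t_j\ge1$, and therefore
\begin{equation}\label{eq:easy}
\Sigma\ge c\,t_j^q\qquad(j\in\cJ).
\end{equation}

\paragraph{Step 2: selecting scales.}
Group the indices by $l=\lfloor\log_2t_j\rfloor$. Within a group, $A_j\asymp\delta_j^m2^{lq}$. So the sum of $A_j$ over any subset of a group is at most $C$ times its largest term.

If $b_{t_j}>\Gamma\delta_jt_j$, then $A_j=t_j^{-\theta}(\delta_jt_j)^m\le C\Gamma^{-m}2^{-l\theta}b_{2^l}^m$. By Lemma~\ref{lem:env}(3), such indices contribute at most $C\Gamma^{-m}\cA$ in total. Fix the constant $\Gamma$ so that this is at most half of $\sum_{j\in\cJ}A_j$, and discard these indices. Take $\varepsilon_0\le\varepsilon_\Gamma/2$.

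The number of indices with $\delta_j<C_\Gamma\Delta$ is bounded by a constant, and by \eq{eq:easy} each of those in $\cJ$ has $A_j\le C\Delta^m\Sigma$. From the other remaining indices of $\cJ$, keep one with the largest $A_j$ in each group. Then keep only the residue class of $l$ modulo $4$ with the largest total. Call the resulting set $\cJ'$. We have
\begin{equation}\label{eq:select}
\cA\le C\Delta^m\Sigma+C\sum_{j\in\cJ'}A_j .
\end{equation}
Lemma~\ref{lem:entrance} applies to each $j\in\cJ'$. The values $t_j$ for $j\in\cJ'$ differ by factors of at least $8$, so the windows $[s_j,3s_j]$ are disjoint.

\paragraph{Step 3: adding the excursions.}
For $j\in\cJ'$, let $E_j$ be the event in Lemma~\ref{lem:entrance}, and define
\[
\tau_j=\inf\{t\ge\sigma_j:V_t\le0\},\qquad \Sigma_j=\E\Big[\1_{E_j}\sum_{\sigma_j\le t<\tau_j}t^{q-1}\Big].
\]
For $N\ge3s_j$, Lemma~\ref{lem:sub} and optional stopping at $\min(\tau_j,N)$ give
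\[
cA_j\le\E[\1_{E_j}V_{\sigma_j}]\le C\Delta^m\Sigma_j+CN^q\,\P(E_j,\ \tau_j>N).
\]
If $\Sigma_j<\infty$, the last term tends to $0$ as $N\to\infty$. So in all cases $A_j\le C\Delta^m\Sigma_j$.

If $E_j$ and $E_{j'}$ both occur and $s_j<s_{j'}$, then $V_{s_{j'}}\le0$ forces $\tau_j\le s_{j'}\le\sigma_{j'}$. The intervals counted by the $\Sigma_j$ are therefore disjoint, and
\[
\sum_{j\in\cJ'}\Sigma_j\le\sum_{t\ge N_0}t^{q-1}\P(V_t>0).
\]
On $\{V_t>0\}$ we have $X_t>0$ and $\Lambda_t\ge c$, so $\P(V_t>0)\le C\cE_t$. Now \eq{eq:select} gives $\cA\le C\Delta^m\Sigma$, and Lemma~\ref{lem:env}(1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (1) follows from Proposition~\ref{prop:core}, since $\Err_t\ge\cE_t$.

For part (2), the gaps of $\mu^-$ are $\Delta$ and $\Delta_k+\Delta\in[\Delta_k,2\Delta_k]$ for $k\ge3$. Its value of $\kappa$ is smaller by $\alpha^2\Delta/4$, so $q$ is still admissible. Differentiating the equation for $m$ in \eq{eq:Cq} gives $|\partial m/\partial\kappa|\le8/5$, so $m$ changes by at most $\Delta$. Since $(\Delta_k/\Delta)^{\Delta}\le\Delta^{-\Delta}\le2$, we get $\cC_q(\mu^-)\asymp\cC_q(\mu)$.

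After decreasing $\varepsilon_0$, apply Proposition~\ref{prop:core} to $\mu^-$, with margin $\mu_0/2$ and with arms $1$ and $2$ relabeled. Raising the optimal mean of $\mu^-$ by $2\Delta$ returns $\mu$, so $\P'=\P_\mu$. Finally, let $f\in[0,1]$ be the conditional probability that $\hat\imath_t=2$ given $\sH_t$. Then
\[
\P_{\mu^-}(\hat\imath_t\ne2)+\P_\mu(\hat\imath_t\neq1)\ge\E_{\mu^-}[1-f+f\Lambda_t]\ge\E_{\mu^-}[\min(1,\Lambda_t)].\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:entrance}}\label{app:entrance}

\paragraph{Choice of $L$.}
Suppose that $N_0\le t$ and $3t\le N_1$, and let $i\in\{1,2\}$. By \eq{eq:lin} and Lemma~\ref{lem:env}(2),(4), there is a constant $C_3$ such that
\begin{equation}\label{eq:super}
Y_{s,i}+C_3b_t\,\frac{3t-s}t,\qquad t\le s\le3t,
\end{equation}
is a nonnegative supermartingale. The maximal inequality and Lemma~\ref{lem:tight} then give, for a large constant $K_0$,
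\begin{equation}\label{eq:max}
\P\Big(\max_{t\le s\le3t}Y_{s,i}\ge K_0b_t\Big)\le\P\big(Y_{t,i}\ge\sqrt{K_0}\,b_t\big)+\frac{\sqrt{K_0}+2C_3}{K_0}\le0.01 .
\end{equation}
Take $L\ge(1+B)^{1/n}K_0$ large enough for Lemma~\ref{lem:sub}. Then $Y_{t,1}<K_0b_t$ implies $V_t\le0$. From now on, constants may also depend on $\Gamma$.

\paragraph{The window.}
Write $\delta=\delta_j$, $t=s_j$ and $x_0=\delta t$. By Lemma~\ref{lem:env}(2), $b_s/s\ge\min\{1,(d/s)^{5/4}\}$ for all $s$. Since $b_{t_j}/t_j\le\Gamma\varepsilon_\Gamma$, we can make $t/d$ exceed any given constant by taking $\varepsilon_\Gamma$ small. In particular $t\ge N_0$. Also $3t\le t_j\le N_1$. Since $\delta t_j\le b_{t_j}\le\Gamma\delta t_j$, we have $b_s\asymp x_0$ for $s\in[t,3t]$.

\paragraph{Step 1: $X$ reaches $x_0$.}
Take $\varsigma$ and $n_0$ from Lemma~\ref{lem:swap}. Let $\sigma'$ be the first $s\ge t$ at which one of the following holds:
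\[
|X_s|\ge x_0,\qquad \max(Y_{s,1},Y_{s,2})\ge K_0b_t,\qquad s\ge\varsigma,\qquad s=2t .
\]
For $t\le s<\sigma'$ and small $\varepsilon_\Gamma$, \eq{eq:p} gives $|X_{s+1}-X_s|\le(K_0b_t)^2/t\le C\delta x_0\le x_0$. So $|X_{\sigma'}|\le2x_0$ on $\{\sigma'>t\}$. For the same $s$,
\[
\E_s[X_{s+1}^2]-X_s^2\ge\mu_1/p_{s,1}-2\Delta x_0 .
\]
Summing this inequality, and counting the pulls of arm $1$ before $\varsigma$, we obtain
\[
\E\sum_{t\le s<\sigma'}\frac1{p_{s,1}}\le\frac{6x_0^2}{\mu_0},\qquad \E\sum_{t\le s<\sigma'}p_{s,1}\le n_0\le\frac{2\lambda^2}{\delta^2}.
\]
By the Cauchy--Schwarz inequality, $\E[\sigma'-t]\le\lambda t\sqrt{12/\mu_0}\le0.01t$. Hence $\P(\sigma'=2t)\le0.01$.

Define the events
\[
F^{\pm}=\Big\{\pm X_{\sigma'}\ge x_0,\quad \sigma'<\varsigma,\quad \max_{t\le s\le\sigma'}\max(Y_{s,1},Y_{s,2})<K_0b_t\Big\}.
\]
The last bound, \eq{eq:max} and Lemma~\ref{lem:swap}(1) give $\P(F^+)+\P(F^-)\ge0.96$. Both events are determined by the history before $\min(\varsigma,2t)$, and exchanging the labels $1$ and $2$ maps one to the other. So $\P(F^+)\ge0.4$ by Lemma~\ref{lem:swap}(2). On $F^+$ we have $V_t\le0$.

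\paragraph{Step 2: $X$ reaches a large multiple of $x_0$.}
Choose a constant $K_1\ge1$ with $K_1x_0\ge4(K_0+2C_3)b_t$. Let $K_2\ge K_1$ be a constant to be fixed in Step~4, and put $K_3=64K_2^2$. We may assume that $t\ge K_3$. On $F^+$, let $\sigma$ be the first $s\ge\sigma'$ at which one of the following holds:
\[
X_s\le x_0/2,\qquad X_s\ge K_2x_0,\qquad Y_{s,2}\ge K_1x_0,\qquad s=\sigma'+\lceil t/K_3\rceil .
\]
Off $F^+$, let $\sigma=\sigma'$. Then $\sigma\in[t,3t]$, and we take $\sigma_j=\sigma$.

Condition on a history before $\sigma'$ that lies in $F^+$. Let $\Q$ be the law under which the mean of arm $1$ is raised by $4K_2K_3\delta$ from round $\sigma'$ on. Under $\Q$, the drift of $X$ is at least $2K_2K_3\delta$ per round. Over $\lceil t/K_3\rceil$ rounds this amounts to at least $2K_2x_0$.

For $\sigma'\le s<\sigma$, the conditional variance of an increment of $X$ is at most
\[
\frac{Y_{s,1}^2+Y_{s,2}^2}{4t}\le\frac{2K_2^2x_0^2}{t}.
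\]
By Kolmogorov's inequality, the martingale part of $X$ on $[\sigma',\sigma]$ reaches $x_0/2$ in absolute value with $\Q$-probability at most $16K_2^2/K_3=1/4$.

Raising $\mu_1$ only decreases the middle expression of \eq{eq:lin} for $i=2$. So \eq{eq:super} with $i=2$ is still a supermartingale under $\Q$, and $Y_{s,2}$ reaches $K_1x_0$ by time $\sigma$ with $\Q$-probability at most $1/4$. Outside these two bad events, the event
\[
F'=\{X_\sigma\ge K_2x_0,\ Y_{\sigma,2}<K_1x_0\}
\]
occurs. Thus $\Q(F')\ge1/2$.

For $\sigma'\le s<\sigma$ we have $Y_{s,1}\ge X_s>x_0/2$, so
\begin{equation}\label{eq:pulls}
\sum_{\sigma'\le s<\sigma}p_{s,1}\le\frac{Ct^2}{x_0^2}=\frac C{\delta^2}.
\end{equation}
By \eq{eq:KL}, the relative entropy of $\Q$ with respect to the conditional law under $\P$, up to time $\sigma$, is bounded by a constant. Therefore $\P(F^+\cap F')\ge c_3$ for a constant $c_3>0$.

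\paragraph{Step 3: the likelihood ratio.}
Let $\bar\sigma$ equal $\sigma$ on $F^+$ and $\min(\sigma',\varsigma)$ otherwise. This is a stopping time. By \eq{eq:pulls}, the expected number of pulls of arm $1$ before $\bar\sigma$ is at most $n_0+C/\delta^2\le C/\delta^2$. By \eq{eq:KL}, the laws $\P$ and $\P'$ on $\sH_{\bar\sigma}$ are within $C\Delta/\delta$ in total variation. Hence $\P(\Lambda_{\bar\sigma}<1/2)\le2C\Delta/\delta$. For large $C_\Gamma$, the event $F^+\cap F'\cap\{\Lambda_\sigma\ge1/2\}$ therefore has probability at least $c_3/2$.

\paragraph{Step 4: the value of $V_\sigma$.}
On this event $X_{\sigma-1}<K_2x_0$, and the last increment of $X$ is at most $K_2^2\delta x_0\le x_0$. So $K_2x_0\le X_\sigma\le2K_2x_0$. At time $\sigma$ we thus have
\[
z_1,z_4\le z_3\le\frac{L(K_1+C)}{K_2},\qquad z_2\le2LK_2\delta,\qquad\frac1{8\Lambda_\sigma}\le\frac14 ,
\]
where $C$ does not depend on $K_2$. Fix $K_2$ large, and then $\varepsilon_\Gamma$ small, so that the bracket in \eq{eq:V} is at least $1/2$. Then $V_\sigma\ge ct^{-\theta}x_0^m\ge cA_j$. \qed

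\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
By Lemma~\ref{lem:crude},
\[
\Delta^{-m}N_1^{-\theta}\E[Y_{N_1,1}^m]\le CH^{q-m/2}(d/\Delta^2)^{m/2}.
\]
Insert this in Lemma~\ref{lem:late}, and use $H\le d/\Delta^2$ and $m\le2q$. Neither lemma involves $\mu_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prefactor}]
The upper bound is part of Theorem~\ref{thm:upper}. For the lower bound, let $q'=2-\kappa$, and note that $\cC_q\ge c\Delta^{-2q}$.

In $\sum_tt^{q-1}\Err_t$, the terms with $t\le\Delta^{-2}/K$ contribute at most $CK^{-q}\Delta^{-2q}$. By Corollary~\ref{cor:worst} with exponent $q'$, the terms with $t\ge(Kd)^{q'/(q'-q)}\Delta^{-2}$ contribute at most $CK^{-q'}\Delta^{-2q}$. Take $K$ to be a large constant. By Theorem~\ref{thm:lower}, the remaining terms contribute at least $c\,\cC_q$. They contribute at most $C\log d\cdot\sup_tt^q\Err_t$.
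\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
The $k$-th term of $\cC_q$ equals $k^{m/2-1}(k/\Delta_k^2)^{q-m/2}\Delta^{-m}$. Since $k/\Delta_k^2\le2H$ and $\Delta^{-2}\le H$, we get $\cC_q\le CH^qd^{m/2}$. Moreover,
\[
\frac m{2q}=\frac1{2+\kappa-\kappa m},
\]
which exceeds $\beta$ and tends to $\beta$ as $q\to0$, uniformly in $\kappa$. For (1), choose $q$ with $m/(2q)\le\beta+\varepsilon/2$, and apply Theorem~\ref{thm:upper} with Markov's inequality.

For (2), fix $q<\min(\varepsilon,1/2)$. On this instance $\cC_q\asymp H^qd^{m/2}$, and Theorem~\ref{thm:upper} with exponent $1$ gives $\sum_t\Err_t\le CH\sqrt d$. Suppose that $\cE_t<d^{-\varepsilon}$ for all $t\ge Hd^\beta$. Splitting the sum at $Hd^\beta$ and at $Hd$ gives
\[
\sum_tt^{q-1}\cE_t\le CH^q\big(d^{q\beta}+d^{q-\varepsilon}+d^{q-1/2}\big).
\]
Since $q\beta<m/2$, this contradicts Proposition~\ref{prop:core} for large $d$. So $\cE_t\ge d^{-\varepsilon}$ for some $t\ge Hd^\beta$, which proves the first claim.

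By Jensen's inequality, $\E[\min(1,\Lambda_t)]$ is nonincreasing in $t$. It is therefore at least $d^{-\varepsilon}$ for all $t\le Hd^\beta$. As in the proof of Theorem~\ref{thm:lower}, it is a lower bound on the sum of the two error probabilities of any rule.
\end{proof}

\section{Important Facts}\label{app:facts}

This appendix proves the lemmas of Section~\ref{sec:construct} and uses nothing from the other appendices. We begin with H\"older's inequality. For a nonempty set $U$ of arms and numbers $a_i>0$,
\begin{equation}\label{eq:holder}
\sum_{i\in U}p_{t,i}^{3/2}a_i\ge\Big(\sum_{i\in U}p_{t,i}\Big)^{3/2}\Big(\sum_{i\in U}a_i^{-2}\Big)^{-1/2}.
\end{equation}

\begin{Lem}\label{lem:step}
For $t\ge N_0$ and every arm $i$, we have $Y_{t+1,i}=Y_{t,i}+\hat\ell_{t,i}+u_t-\zeta_t$, where
\[
0\le u_t\le\min\Big\{1,\frac2{\alpha S_t\sqrt t}\Big\},\qquad 0\le\zeta_t\le w_{t,I_t}\hat\ell_{t,I_t}\le\frac{\sqrt{p_{t,I_t}}}{S_t}.
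\]
Moreover,
\begin{equation}\label{eq:lin}
\E_t[Y_{t+1,i}]-Y_{t,i}\le\mu_i-\sum_kw_{t,k}\mu_k+\frac{2/\alpha+3}{S_t\sqrt t}\le\Delta_i+\rho_t .
\end{equation}
\end{Lem}

\begin{proof}
Put $\zeta_t=\nu(\hat L_t,r_t)-\nu(\hat L_{t+1},r_t)$ and $u_t=\nu(\hat L_{t+1},r_{t+1})-\nu(\hat L_{t+1},r_t)$. Regard $Y,p,S,w$ as functions of $(x,r)$. Implicit differentiation gives $\partial\nu/\partial x_i=-w_i$ and $\partial\nu/\partial r=1/S$.

\emph{The term $u_t$.} We have $\partial S/\partial r=\frac3r\big(S-\sum_ip_i^2/S\big)$, which is nonpositive by the Cauchy--Schwarz inequality. Hence
\[
0\le u_t\le\frac{r_{t+1}-r_t}{S_{t+1}}\le\frac1{\alpha S_{t+1}\sqrt t}\le1 .
\]
Since $\zeta_t\ge0$, this gives $Y_{t+1,i}\le Y_{t,i}+\hat\ell_{t,i}+1$. By the convexity of $y\mapsto y^{-3}$,
\[
S_{t+1}\ge S_t-\frac3{r_t}\sum_ip_{t,i}^2(\hat\ell_{t,i}+1)\ge S_t-\frac6{r_t}\ge\frac{S_t}2,
\]
where we used $r_t\ge20\sqrt d$. This proves the bounds on $u_t$.

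\emph{The term $\zeta_t$.} Differentiating once more,
\[
0\le\frac{\partial^2\nu}{\partial x_i^2}=\frac{3w_i(1-w_i)^2}{Y_i}+3w_i^2\sum_{k\ne i}\frac{w_k}{Y_k}\le\frac{6w_i}{Y_i},
\]
because $w_i\le\min\{1,(Y_k/Y_i)^3\}\le Y_k/Y_i$. As $x_i$ increases, $w_i$ decreases and $Y_i$ increases. So with $I=I_t$, Taylor's formula gives
\[
w_{t,I}\hat\ell_{t,I}-\frac{3w_{t,I}\hat\ell_{t,I}^2}{Y_{t,I}}\le\zeta_t\le w_{t,I}\hat\ell_{t,I}.
\]
Finally, $\E_t[w_{t,I}\hat\ell_{t,I}]=\sum_kw_{t,k}\mu_k$, and
\[
\E_t\Big[\frac{w_{t,I}\hat\ell_{t,I}^2}{Y_{t,I}}\Big]\le\sum_k\frac{w_{t,k}}{p_{t,k}Y_{t,k}}=\frac1{S_tr_t}.
\]
These two facts and the bound on $u_t$ give \eq{eq:lin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Write $R'/R=1+x+z$, where $x=\hat\ell_{t,i}/R\ge0$ and $z=(u_t-\zeta_t+b'-b)/R$. By Lemma~\ref{lem:step}, $|z|\le(1+\sqrt d)/r_t+1/t\le1/2$. Expand first in $z$ and then in $x$, using $|(1+x)^{a-1}-1|\le x$:
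\begin{align*}
(1+x+z)^a&\le(1+x)^a+a(1+x)^{a-1}z+az^2\\
&\le1+a(x+z)+\frac{a(a-1)}2x^2+\1\{a<1\}x^3+a(x|z|+z^2).
\end{align*}
We bound the conditional expectations one at a time. By \eq{eq:lin},
\[
R\,\E_t[x+z]\le\Delta_i-\bar\Delta_t+\frac{2/\alpha+3}{S_t\sqrt t}+\frac bt .
\]
Next, $\E_t[x^2]=\kappa_iY_{t,i}^2/(tR^2)$, which differs from $\kappa_i/t$ by at most $b/(tR)$. Also
\[
R^a\E_t[x^3]\le R^{a-3}p_{t,i}^{-2}\le Y_{t,i}^{a+1}/t^2 .
\]
Lastly, $u_t\le1$, $\zeta_t\le1/S_t$ and $\E_t[\zeta_t^2]\le\sum_kp_{t,k}^2/S_t^2\le1/S_t$. Since $R\ge\max(\sqrt t,b)$, we get, with an absolute constant $C$,
\[
\E_t[x|z|+z^2]\le\frac C{R^2}\Big(\frac1{S_t}+\frac bt+\frac{b^2}{t^2}\Big)\le\frac {2C}R\Big(\frac1{S_t\sqrt t}+\frac bt\Big).
\]
The lemma follows when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Let $M_t=\hat L_{t,i}-(t-1)\mu_i$, a martingale with mean zero. Since $\hat L_t\ge0$, we have $\nu(\hat L_t,r_t)\le\min_kY_{t,k}\le r_t\sqrt d$. So $0<Y_{t,i}\le M_t+t+r_t\sqrt d$. For $t\le N_0$ this gives
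\[
\E[Y_{t,i}^2]\le\E[M_t^2]+Cdt,\qquad \E[M_{t+1}^2]\le\E[M_t^2]+\frac{\E[Y_{t,i}^2]}{4t}.
\]
By induction, $\E[Y_{t,i}^2]\le Cdt$ for $t\le N_0$.

For $t\ge N_0$, apply Lemma~\ref{lem:power} with $a=2$ and $b=b'=0$. Using $\rho_t\le C_0\sqrt{d/t}$ and $2Yv\le Y^2/(4t)+4tv^2$, we get
\[
\E[Y_{t+1,i}^2]\le\Big(1+\frac1{2t}\Big)\E[Y_{t,i}^2]+C(d+\Delta_i^2t).
\]
A second induction completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
(1) We have $k_j^q\asymp\sum_{k=2}^{k_j}k^{q-1}$. Exchanging the sums and using $2q-m\ge3m/4$,
\[
\cA\asymp\sum_{k=2}^dk^{q-1}\sum_{j:\,\delta_j\ge\Delta_k}\delta_j^{m-2q}\asymp\sum_{k=2}^dk^{q-1}\Delta_k^{m-2q}=\Delta^m\cC_q .
\]
Also $A_0=d^q$, and $H\le4\sum_jt_j\le4\sum_j(\cA/\delta_j^m)^{1/q}\le C(\cA/\Delta^m)^{1/q}$.

(2) The term $j=0$ gives $b_d\ge d$. The ratio bounds hold for each term of \eq{eq:b}, and hence for the maximum.

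(3) We have $t^{-\theta}b_t^m=\max_jA_j\min\{t/t_j,t_j/t\}^{m\gamma}$. Bound the maximum by the sum over $j$, and then sum over $t=2^l$. The geometric series are bounded by a constant because $\kappa\ge\alpha^2\mu_0^2/4$. The two sums in the statement are comparable by (2).

(4) Put $x=b_t/t$. By \eq{eq:b}, $x\ge\delta_j(t_j/t)^{q/m}\min\{t/t_j,t_j/t\}^\gamma$ for every $j$, and $0<q/m\pm\gamma\le2$. Hence $\delta_j\ge x$ implies $t_j\le t$, and then $t_j\le t\sqrt{x/\delta_j}$. So for any $\epsilon\ge x$,
\begin{equation}\label{eq:tj}
4\sum_{j:\,\delta_j\ge\epsilon}t_j\le14\,t\sqrt{x/\epsilon}.
\end{equation}

Take $\epsilon=196C_0^4x+\Delta$. If $\epsilon>1$, then $\rho_t\le C_0\sqrt{d/t}\le C_0\epsilon$. If $\epsilon\le1$, grouping the arms by dyadic gap gives
\[
\sum_{i=1}^d(\Delta_i+\epsilon)^{-2}\le4\sum_{j:\,\delta_j\ge\epsilon}t_j\le\frac t{C_0^2}.
\]
Then \eq{eq:holder} with $a_i=\Delta_i+\epsilon$ yields $S_t(\bar\Delta_t+\epsilon)\ge C_0/\sqrt t$, that is, $\rho_t\le\epsilon$. This proves the first claim.

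For the second claim we may assume that $x\le\Delta$. Then \eq{eq:tj} with $\epsilon=\Delta$ gives $H\le14t\sqrt{x/\Delta}$. So $\Delta\le Cx$ when $t\le N_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Let $i\in\{1,2\}$ satisfy $\kappa_i\ge\kappa$, and put $U_t=\E[(1+Y_{t,i}/b_t)^n]$. For $t\le N_1$ we have $\Delta^2t\le Cd$, so $\E[Y_{t,i}^2]\le Cdt$ by Lemma~\ref{lem:crude}. In particular $U_{N_0}\le C$.

Let $v=n(\theta/m-\gamma)=\kappa n(3n/4-1/2)$. Then $v\ge(n-1)/2$, so Lemma~\ref{lem:env}(2) gives, for $N_0\le t\le N_1$,
\[
\frac{\E[Y_{t,i}^{n+1}]}{t^2}\le\frac Ct\,d^n\Big(\frac td\Big)^{(n-1)/2}\le\frac{Cb_t^n}t .
\]
Apply Lemma~\ref{lem:power} with $a=n\le1$, $b=b_t$ and $b'=b_{t+1}$. We have $\kappa_in(n-1)/2\le\theta(n)$ and $R^{n-1}\le b_t^{n-1}$. By Lemma~\ref{lem:env}(4), $\Delta_i+\rho_t\le Cb_t/t$. Since $\theta(n)-v=-\kappa n^2/4$,
\[
U_{t+1}\le\Big(1+\frac1t\Big)^{-v}\Big[\Big(1+\frac{\theta(n)}t\Big)U_t+\frac Ct\Big]\le\Big(1-\frac{\kappa n^2}{4t}+\frac C{t^2}\Big)U_t+\frac Ct .
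\]
As $\prod_t(1+C/t^2)<\infty$, this recursion keeps $U_t$ bounded by a constant.
\end{proof}

\section{Verification of the Order of the Constants}

The constant $C_0$ depends only on $\alpha$. The proof of Lemma~\ref{lem:late} then fixes $y_*$ and $C_1$, without using Lemma~\ref{lem:env} or Lemma~\ref{lem:tight}. For the lower bound, the constants are chosen in the order
\[
\lambda,\quad B,\quad K_0,\quad L,\quad \Gamma,\quad K_1,\quad K_2,\quad K_3,\quad C_\Gamma,\quad \varepsilon_\Gamma,\quad \varepsilon_0 .
\]
Each depends only on $(\alpha,q,\mu_0)$ and on its predecessors. None depends on $d$ or on the gaps.

\end{document}
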